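# Complete Symmetry Breaking in Radial Variational Problems with a Convexity Constraint

Claude

*Autonomous unpublished manuscript*

We minimize $u\mapsto\int F(|\nabla u|)$ among the convex functions on the unit ball of $\mathbb R^d$, $d\ge2$, that vanish on the sphere and lie above a Lipschitz convex radial obstacle. For a set of obstacles that is open and dense in the uniform norm, we construct a smooth positive decreasing $F$ such that no minimizer is invariant under any orthogonal map other than the identity. In dimension one, by a result of Carlier, an even minimizer always exists.

*Keywords:* Convexity constraint, symmetry breaking, obstacle problem, least resistance

## 1. Introduction

Let $B$ be the closed unit ball of $\mathbb R^d$. By an *obstacle* we mean a Lipschitz convex radial function $\underline u(x)=w(|x|)$ on $B$ with $w(1)=0$. For an obstacle and a continuous function $F:[0,\infty)\to\mathbb R$, we are interested in the problem:

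$$\inf_{u\in\mathcal A}J_F(u):=\int_BF(|\nabla u(x)|)\,dx\tag{1}$$

where:

$$\mathcal A=\mathcal A(\underline u):=\{u:B\to\mathbb R\ \text{convex},\ u\ge\underline u,\ u=0\text{ on }\partial B\}.\tag{2}$$

This problem is invariant under $O(d)$. We call a function $u$ *symmetric* if $u\circ g=u$ for at least one $g\in O(d)\setminus\{I\}$. We say that $F$ is *of Newton type* if it is positive and strictly decreasing and $p\mapsto F(|p|)$ is $C^\infty$, as is the resistance law $1/(1+s^2)$.

For $d=1$, Carlier [3] turned (1) into a linear program for the distribution of $\dot u$. He deduced that there is always an even solution [3, Proposition 5.2]. We ask how much of this result survives when $d\ge2$.

Radial symmetry is known to be too much to expect. Brock, Ferone and Kawohl [2] disproved it for Newton's problem, and their argument was extended in [7], [13] and [10]. These results rule out strictly convex pieces of a minimizer and leave room for finite symmetry groups. Such groups are what one observes: regular polygons are optimal in a class of developable bodies [8], numerical solutions have dihedral symmetry [5], [15], and a plane of symmetry is assumed in [11]. Related results include the polygonal optimal shapes of [9] and, without the convexity constraint, the symmetry theorems of [4] and [12]. We know of no earlier radial problem of the form (1) that is shown to have no symmetric solution.

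Our main result (Theorem 4.1) is that such problems exist in every dimension $d\ge2$. For an open and dense set of obstacles, some $F$ of Newton type has no symmetric solution, and this persists under small uniform perturbations of both data. The integrand is constructed for the purpose, so the result does not decide the symmetry question for Newton's own integrand.

Section 2 reduces the construction to a covering problem for affine functions, which is analyzed in Section 3. The main theorem is proved in Section 4. Section 5 treats prescribed obstacles. Cones are the only ones for which a radial solution always exists, and an even solution can fail to exist for every nonzero obstacle that is differentiable at the origin.

## 2. Reduction to a covering problem

From now on $d\ge2$. We use the following property of convex functions [14, Theorem 24.5]: if $u_n\to u$ locally uniformly, $x_n\to x$, $p_n\in\partial u_n(x_n)$ and $u$ is differentiable at $x$, then $p_n\to\nabla u(x)$.

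### 2.1. Preliminaries

Let $u\in\mathcal A$ have gradient $p$ at an interior point $x$. Its tangent plane at $x$ is nonpositive on $B$, so that:

$$u(x)\le p\cdot x-|p|\le|p|(|x|-1).\tag{3}$$

In particular $|\nabla u|\le L$, where $L$ is the Lipschitz constant of $\underline u$. Hence $\mathcal A$ is compact for uniform convergence. If $F$ is continuous, so is $J_F$, and (1) has a solution.

We shall need the comparison theorem of Lachand-Robert and Peletier [6], whose one-dimensional version is also the starting point of [3].

**Lemma 2.1 ([6]).** *Let $u_1\ge u_2$ be Lipschitz convex functions on $B$ that agree on $\partial B$. Then $\int_B\psi(\nabla u_1)\le\int_B\psi(\nabla u_2)$ for every convex $\psi:\mathbb R^d\to\mathbb R$.*

**Lemma 2.2.** *A locally uniform limit of continuous symmetric functions is symmetric.*

*Proof.* Every $g\in O(d)\setminus\{I\}$ has a complex eigenvalue $\lambda\ne1$ of modulus one, and some power of $\lambda$ is at distance at least $1$ from $1$. We may therefore choose symmetries $g_n$ with $\|g_n-I\|\ge1$. Any limit point of $(g_n)$ is a nontrivial symmetry of the limit. $\square$

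The next lemma allows us to work with discontinuous and infinite integrands.

**Lemma 2.3.** *Let $\mathcal K\subset\mathcal A$ be closed and let $F:[0,\infty)\to(-\infty,+\infty]$ be lower semicontinuous and nonincreasing. Assume that some $u_0\in\mathcal A$ satisfies $J_F(u_0)<\infty$ and $J_F(u_0)<J_F(u)$ for all $u\in\mathcal K$. Then there is an integrand of Newton type for which (1) has no solution in $\mathcal K$.*

*Proof.* We may take $F$ constant on $[L,\infty)$. The functions $F_k(s):=\inf_{h\ge0}\{F(s+h)+kh\}$ are bounded, Lipschitz and nonincreasing, and they increase to $F$.

Suppose that for every $k$ some $u_k\in\mathcal K$ satisfies $J_{F_k}(u_k)\le J_F(u_0)$. A limit point $u\in\mathcal K$ then satisfies $J_{F_l}(u)\le J_F(u_0)$ for every $l$. Monotone convergence gives $J_F(u)\le J_F(u_0)$, a contradiction. Hence $\min_{\mathcal K}J_{F_k}>J_{F_k}(u_0)$ for some $k$.

This inequality survives small uniform changes of $F_k$. It remains to mollify $F_k$ as a function of $s^2$, and to add a small positive multiple of $1/(1+s^2)$ and a large constant. $\square$

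### 2.2. The covering problem

Let $\omega:[0,\infty)\to[0,\infty)$ be convex, with $\omega(0)=0$ and $\omega(r)=r-1$ for $r\ge3$. Its slopes lie in $[0,1]$, and $\omega(r)\ge r-1$ everywhere. For $b\in(0,1)$ and $K>0$ we set:

$$q:=\frac{d+1}2,\qquad\Lambda(c):=(1-c)_+^q+K(b-c)_+^q.\tag{4}$$

A *cover* is a finite family of pairs $(e_i,c_i)$, with distinct unit vectors $e_i$ and numbers $c_i\ge0$, such that:

$$\max\Big\{|y|-1,\ \max_i\,(e_i\cdot y-c_i)\Big\}\ge\omega(|y|)\quad\text{for all }y\in\mathbb R^d.\tag{5}$$

Its *cost* is $\sum_i\Lambda(c_i)$.

Let $\mathcal V$ be the set of convex functions $v$ on $\mathbb R^d$ such that $\omega(|y|)\le v(y)\le|y|$ and $|\nabla v|=1$ at every point of differentiability. For $v\in\mathcal V$, let $N$ be the set of values of $\nabla v$. For $e\in N$, write the tangent plane of slope $e$ as $e\cdot y-c(e)$. Then $0\le c(e)\le1$ and $v(y)=\sup_{e\in N}\,(e\cdot y-c(e))$. We define:

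$$E(v):=\sum_{e\in N}\Lambda(c(e))\in[0,+\infty].$$

To relate these quantities to (1), consider for small $\eta>0$ the obstacle $\underline u_\eta$ with profile:

$$w_\eta(r):=\max\Big\{\eta\,\omega(r/\eta)-1,\ \ 2(r-1)-\frac{\eta b}2,\ \ 3(r-1)\Big\}\tag{6}$$

and the concave nonincreasing function $\varphi(s):=-(s-1)_+-2K(s-2)_+$. With a finite family $\Pi=(e_i,c_i)$ of unit vectors and nonnegative numbers we associate:

$$u_\Pi(x):=\max\Big\{\underline u_\eta(x),\ \max_i\,(e_i\cdot x-1-\eta c_i)\Big\}.$$

This function belongs to $\mathcal A(\underline u_\eta)$.

**Lemma 2.4.** *There is a constant $\kappa=\kappa(d)>0$ with the following property. If $\Pi_\eta=(e_i^\eta,c_i^\eta)_{i\le n}$ converges to $(e_i,c_i)_{i\le n}$ as $\eta\to0$, and the $e_i$ are distinct, then:*

$$J_\varphi(u_{\Pi_\eta})-J_\varphi(\underline u_\eta)=\kappa\,\eta^q\Big(\sum_i\Lambda(c_i)+o(1)\Big).$$

*Proof.* Outside the shell $1-\eta(1-b/2)<|x|<1$, both functions have slope at most $1$, so both integrands vanish. In the shell write $x=r\theta$ and $w_\eta(r)=r-1-\eta z$. The variable $z$ runs over $(0,1)$, with $w_\eta'=3$ for $z<b$ and $w_\eta'=2$ for $z>b$. Therefore:

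$$-\varphi(w_\eta'(r))\,|dr|=\eta\,(1+K\mathbf 1_{z<b})\,dz.$$

The two integrands differ only where one of the planes exceeds the obstacle, and there $\varphi(|\nabla u_{\Pi_\eta}|)=0$. The $i$-th plane exceeds the obstacle exactly when $|\theta-e_i^\eta|^2<2\eta(z-c_i^\eta)/r$.

These spherical caps are disjoint for small $\eta$. Their areas are $(\kappa'+o(1))\,\eta^{q-1}(z-c_i^\eta)_+^{q-1}$, uniformly in $z$, with $\kappa'=\kappa'(d)>0$. Since $r=1+O(\eta)$, integration in $z$ gives the result with $\kappa=\kappa'/q$. $\square$

**Proposition 2.5.** *Assume that the cost of some cover is strictly less than $E(v)$ for every symmetric $v\in\mathcal V$. Then for small $\eta$ there is an integrand of Newton type for which (1), with obstacle $\underline u_\eta$, has no symmetric solution.*

*Proof.* Let $F:=+\infty$ on $[0,1)$ and $F:=\varphi$ on $[1,\infty)$. Let $\Pi$ be the given cover and $C$ its cost. By (5), $u_\Pi$ is unchanged if the first term in (6) is replaced by $r-1-\eta$. Thus $|\nabla u_\Pi|\ge1$ a.e., and:

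$$J_F(u_\Pi)=J_\varphi(\underline u_\eta)+\kappa\,\eta^q(C+o(1)).\tag{7}$$

By Lemmas 2.2 and 2.3, it is enough to exclude a sequence $\eta\to0$ with symmetric functions $u_\eta\in\mathcal A(\underline u_\eta)$ such that $J_F(u_\eta)\le J_F(u_\Pi)$.

For such a sequence $|\nabla u_\eta|\ge1$ a.e., so that $u_\eta(x)\le|x|-1$ by (3). The convex functions $v_\eta(y):=(1+u_\eta(\eta y))/\eta$ therefore satisfy $\omega(|y|)\le v_\eta(y)\le|y|$ for $|y|\le1/\eta$. A subsequence converges locally uniformly to a symmetric convex function $v$ on $\mathbb R^d$ with the same bounds. In particular $v$ is $1$-Lipschitz.

Let $e=\nabla v(y)$. Choose $y_\eta\to y$ such that $p_\eta:=\nabla v_\eta(y_\eta)$ exists and $|p_\eta|\ge1$. Then $p_\eta\to e$, so $|e|=1$. This shows that $v\in\mathcal V$. Moreover $c^\eta:=p_\eta\cdot y_\eta-v_\eta(y_\eta)$ tends to $c(e)$, and $c^\eta\ge0$ because $v_\eta(0)=0$. We have both $u_\eta(x)\ge p_\eta\cdot x-1-\eta c^\eta$ and $u_\eta(x)\ge-1-\eta c^\eta$. A convex combination of these inequalities gives:

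$$u_\eta(x)\ge e^\eta\cdot x-1-\eta c^\eta,\qquad e^\eta:=p_\eta/|p_\eta|.$$

Doing this for finitely many distinct $e_i\in N$, we obtain families $\Pi_\eta\to(e_i,c(e_i))_i$ with $u_\eta\ge u_{\Pi_\eta}$. Since $p\mapsto-\varphi(|p|)$ is convex, Lemma 2.1 gives $J_F(u_\eta)\ge J_\varphi(u_{\Pi_\eta})$. Lemma 2.4 and (7) now yield $\sum_i\Lambda(c(e_i))\le C$. Hence $E(v)\le C$, contrary to the assumption. $\square$

## 3. An asymmetric cover

We now choose $\omega$, $b$ and $K$. The idea is as follows. A cheap cover has exactly $d+1$ planes through the origin, and these form a simplicial cone. Each edge of this cone runs into the obstacle and must be stopped by one more plane. A steeper edge is cheaper to stop, but the sum of the $d+1$ slopes is limited. We shape $\omega$ so that the best way to share this sum gives a different slope to every edge.

Set:

$$\sigma:=\frac1d,\quad a:=1-\sigma,\quad\rho:=\frac1{d+3},\quad\bar r:=\frac65\rho,\quad b:=a\rho,\quad\beta(r):=(1-ar)^q.$$

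Fix $K$ so large that $\Lambda(9b/10)\ge d+2$. Note that $\Lambda(ar)=\beta(r)$ for $r\in[\rho,\bar r]$. Choose $\rho<r_0<\dots<r_d<\bar r$ such that $\beta(r_0),\dots,\beta(r_d)$ are linearly independent over $\mathbb Q$. Let $m\in(0,1)$ be the mean of these $d+1$ values.

The function $\xi_0(r):=r(m-\beta(r))$ is strictly convex on $[0,\bar r]$, because:

$$\xi_0''(r)=qa(1-ar)^{q-2}\big(2-(q+1)ar\big)>0.$$

Let $\xi$ be its piecewise affine interpolant at $0,r_0,\dots,r_d$. Extend $\xi$ affinely to $[r_d,\infty)$, with a slope so large that $\xi$ is convex with a corner at $r_d$, that $\xi>\xi_0$ on $(r_d,\bar r]$, and that $\xi(\bar r)\ge(d+1)\bar r$.

The function $\tau(r):=\xi(r)/r$ is bounded, constant on $(0,r_0]$ and strictly increasing on $[r_0,\infty)$. By construction:

$$\tau>-1,\qquad\tau(\bar r)\ge d+1,\qquad\sum_{j=0}^d\tau(r_j)=0,\tag{8}$$

$$D:=\tau+\beta-m\ge0\ \text{ on }[r_0,\bar r],\ \text{ with equality only at }r_0,\dots,r_d.\tag{9}$$

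Finally we define:

$$\omega(r):=\max\{\sigma r+\varepsilon\xi(r),\ r-1\},\qquad E^*:=(d+1)(\Lambda(0)+m).$$

For small $\varepsilon>0$ the slopes of $\sigma r+\varepsilon\xi(r)$ lie in $(0,2/3]$, so $\omega$ satisfies the requirements of Section 2.2. Of the objects just chosen, only $\omega$ depends on $\varepsilon$.

**Lemma 3.1.** *There is $\delta>0$ such that, for all small $\varepsilon$, every symmetric $v\in\mathcal V$ satisfies $E(v)\ge E^*+\delta$.*

*Proof.* Otherwise there is a sequence $\varepsilon\to0$ with symmetric functions $v=v_\varepsilon\in\mathcal V$ such that $E(v)\le E^*+o(1)$. We may assume that:

$$E(v)<(d+1)\Lambda(0)+d+2.\tag{10}$$

In particular, for each $\gamma<1$ only finitely many $e\in N$ have $c(e)\le\gamma$.

*Step 1: the planes through the origin.* The set $N_0:=\{e\in N:c(e)=0\}$ is finite, and $c$ is bounded away from $0$ on $N\setminus N_0$. Since $v\ge0$, we have $v(y)=\max_{e\in N_0}e\cdot y$ near $0$. The inequality $v(y)\ge\omega(|y|)$ then shows that $P:=\operatorname{conv}N_0$ contains the ball of center $0$ and radius $\sigma+\varepsilon\tau(r_0)>0$. So $N_0$ has at least $d+1$ elements. By (10) and the choice of $K$, it has exactly $d+1$ elements $e_0,\dots,e_d$, and:

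$$c(e)>9b/10\quad\text{for all }e\in N\setminus N_0.\tag{11}$$

Let $n_j$ be the outer unit normal to the facet of the simplex $P$ opposite $e_j$. Write the distance from $0$ to the hyperplane of this facet as $\sigma_j=\sigma+\varepsilon t_j$. Then $t_j\ge\tau(r_0)>-1$.

Write $0=\sum_j\lambda_je_j$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. The scalar product with $n_j$ gives $(1-\lambda_j)\sigma_j+\lambda_j\,e_j\cdot n_j=0$, that is:

$$\lambda_j-\frac{\sigma_j}{1+\sigma_j}=\frac{\lambda_j(1+e_j\cdot n_j)}{1+\sigma_j}\ge0.\tag{12}$$

This is the computation behind the classical inequality between the circumradius and the inradius of a simplex. Summing over $j$, we get:

$$\sum_j\frac{\sigma_j}{1+\sigma_j}\le1=(d+1)\frac{\sigma}{1+\sigma}.$$

Since every $\sigma_j$ is at least $\sigma-\varepsilon$, it follows that $t_j=O(1)$. A Taylor expansion then gives:

$$\sum_jt_j\le O(\varepsilon).\tag{13}$$

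The quantities (12) have sum $O(\varepsilon)$, and the $\lambda_j$ are bounded away from $0$. Hence $e_j+n_j\to0$. For $i\ne j$ we deduce $n_i\cdot n_j=-e_i\cdot n_j+o(1)=-\sigma+o(1)$, so that:

$$|n_i+n_j|<\sqrt2.\tag{14}$$

*Step 2: the planes that stop the edges.* By (8) and (13), $t_j<d+1\le\tau(\bar r)$. So there is a unique $s_j\in[r_0,\bar r)$ with $\tau(s_j)=t_j$. For $s_j<r<\bar r$ we have:

$$v(rn_j)\ge(\sigma+\varepsilon\tau(r))\,r>\sigma_jr=\max_{e\in N_0}e\cdot(rn_j).$$

Thus some $e\in N\setminus N_0$ satisfies $c(e)<r(e\cdot n_j-\sigma_j)<\bar r$. Only finitely many $e$ have $c(e)<\bar r$. Letting $r\downarrow s_j$, we find $e_j'\in N\setminus N_0$ with:

$$c(e_j')\le s_j(e_j'\cdot n_j-\sigma_j)\le as_j+O(\varepsilon).\tag{15}$$

By (11) and (15), for small $\varepsilon$:

$$e_j'\cdot n_j\ge\sigma_j+\frac{9b}{10\,\bar r}=\sigma_j+\frac34(1-\sigma)>\frac34.$$

In view of (14), the vectors $e_0',\dots,e_d'$ are distinct. As $\Lambda$ is nonincreasing and Lipschitz on $[0,1]$, we obtain:

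$$E(v)-E^*\ge\sum_j(\beta(s_j)-m)-O(\varepsilon)=\sum_jD(s_j)-\sum_j\tau(s_j)-O(\varepsilon).\tag{16}$$

*Step 3: the slopes are distinct.* Along a subsequence, $s_j\to s_j^*\in[r_0,\bar r]$ for every $j$. From (9), (16) and (13):

$$0\le\sum_jD(s_j^*)\le\sum_j\tau(s_j^*)\le0.$$

So each $s_j^*$ is one of $r_0,\dots,r_d$, and $\sum_j\beta(s_j^*)=(d+1)m=\sum_k\beta(r_k)$. By linear independence over $\mathbb Q$, each $r_k$ occurs exactly once among the $s_j^*$. Hence $\sigma_0,\dots,\sigma_d$ are distinct for small $\varepsilon$ in the subsequence.

An orthogonal map that preserves $v$ preserves $P$, so it permutes the $n_j$ while preserving the distances $\sigma_j$. It therefore fixes every $n_j$. These vectors span $\mathbb R^d$, which contradicts the symmetry of $v$. $\square$

**Lemma 3.2.** *For every $\delta>0$ and all small $\varepsilon$, there is a cover of cost less than $E^*+\delta$.*

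*Proof.* For $\gamma>0$ set $r_j':=r_j-\gamma$ and $c_j:=ar_j'-\gamma$. Fix $\gamma$ so small that all $c_j$ are positive and $\sum_j\Lambda(c_j)<(d+1)m+\delta$. By (8) and the monotonicity of $\tau$, we have $\sum_j\tau(r_j')<0$. We can thus choose $t_j>\tau(r_j')$ with $\sum_jt_j=0$.

Let $\bar e_0,\dots,\bar e_d$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\sum_i\bar e_i=0$ and $\bar e_i\cdot\bar e_j=-\sigma$ for $i\ne j$. Since $\sum_jt_j=0$ and $\sigma<1$, there is $\zeta\in\mathbb R^d$ with $(1-\sigma^2)\,\zeta\cdot\bar e_j=-t_j$ for all $j$. Define:

$$e_i:=\frac{\bar e_i+\varepsilon\zeta}{|\bar e_i+\varepsilon\zeta|}=\bar e_i+\varepsilon\big(\zeta-(\zeta\cdot\bar e_i)\bar e_i\big)+O(\varepsilon^2).$$

Let $n_j$ and $\sigma_j$ be the facet normals and distances of $\operatorname{conv}\{e_0,\dots,e_d\}$, as before. We have $n_j=-\bar e_j+O(\varepsilon)$, hence $n_j\cdot\bar e_j=-1+O(\varepsilon^2)$, and:

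$$\sigma_j=n_j\cdot\frac1d\sum_{i\ne j}e_i=\sigma-\varepsilon(1-\sigma^2)\,\zeta\cdot\bar e_j+O(\varepsilon^2)\ge\sigma+\varepsilon\tau(r_j')\tag{17}$$

for small $\varepsilon$.

Consider the $2d+2$ pairs $(e_i,0)$ and $(n_j,c_j)$. Their unit vectors are distinct and their cost is less than $E^*+\delta$. Suppose that (5) fails at points $y=r\theta$, $|\theta|=1$, along a sequence $\varepsilon\to0$. Then $0<r<3$, $\omega(r)=(\sigma+\varepsilon\tau(r))r$ and:

$$\max_ie_i\cdot\theta<\sigma+\varepsilon\tau(r).\tag{18}$$

The only unit vectors in the simplex $\{y:\max_i\bar e_i\cdot y\le\sigma\}$ are its vertices $-\bar e_j$. So along a subsequence, for some $j$, the angle $\alpha$ between $\theta$ and $n_j$ tends to $0$.

The facet opposite $e_j$ contains a $(d-1)$-dimensional ball of center $\sigma_jn_j$ and radius $h>0$ independent of $\varepsilon$. Hence $\max_ie_i\cdot\theta\ge\sigma_j\cos\alpha+h\sin\alpha\ge\sigma_j$ for small $\alpha$. With (17) and (18) this gives $r>r_j'$. But then:

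$$n_j\cdot y-c_j\ge r\cos\alpha-ar+\gamma=\sigma r+\gamma-o(1)>\omega(r),$$

so (5) holds at $y$, a contradiction. $\square$

## 4. Complete symmetry breaking

Let $\mathcal O$ be the set of obstacles for which there is an integrand of Newton type such that (1) has no symmetric solution.

**Theorem 4.1.** *For every $d\ge2$, the set $\mathcal O$ is open and dense in the set of obstacles for the uniform norm. More precisely:*

1. *If an obstacle has a strict minimum at the origin, then for every $\delta\in(0,1)$ it coincides outside $\delta B$ with an element of $\mathcal O$.*
2. *The absence of symmetric solutions is an open condition, for the uniform norms, on pairs $(\underline u,F)$ with $F$ bounded and continuous.*

*Proof.* By Lemmas 3.1 and 3.2, the assumption of Proposition 2.5 holds for small $\varepsilon$. We obtain a $3$-Lipschitz obstacle $\underline u^*$ and an integrand $F^*$ of Newton type with no symmetric solution.

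Let us prove 1. The right derivative $w'(\delta_+)$ is positive, so we can fix $\lambda$ with $0<3\lambda<w'(\delta_+)$. For $u\in\mathcal A(\underline u^*)$ define:

$$\tilde u(x):=\begin{cases}w(\delta)+\lambda\delta\,u(x/\delta)&\text{if }|x|\le\delta,\\ w(|x|)&\text{if }|x|\ge\delta.\end{cases}$$

This function is the maximum of two convex functions: a $3\lambda$-Lipschitz convex extension of its inner part, and its outer part extended by $w(\delta)+3\lambda(|x|-\delta)$. So it is convex. The choice $u=\underline u^*$ gives an obstacle $\underline v$ equal to $\underline u$ outside $\delta B$. The set $\mathcal M:=\{\tilde u:u\in\mathcal A(\underline u^*)\}$ consists of the elements of $\mathcal A(\underline v)$ that equal $\underline v$ for $|x|\ge\delta$.

Let $\psi(p):=(|p|-3\lambda)_+^2$ and $H(v):=\int_B\psi(\nabla v)$. We claim that $\mathcal M$ is the set of maximizers of $H$ on $\mathcal A(\underline v)$. By Lemma 2.1 the maximum is $H(\underline v)$, and every element of $\mathcal M$ attains it.

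Conversely, let $v$ be a maximizer. Lemma 2.1 gives $H((v+\underline v)/2)\ge H(v)=H(\underline v)$. Thus $\psi$ is affine on the segment $[\nabla v(x),\nabla\underline v(x)]$ for a.e. $x$. For $|x|>\delta$ we have $|\nabla\underline v(x)|>3\lambda$, so $\psi$ has a positive definite Hessian at that endpoint. Hence $\nabla v=\nabla\underline v$ a.e. in this annulus, and $v\in\mathcal M$.

Now set $G(s):=F^*(s/\lambda)$ and $G_k(s):=G(s)-k(s-3\lambda)_+^2$. If $v_k$ minimizes $J_{G_k}$ on $\mathcal A(\underline v)$, then:

$$J_G(v_k)+k\big(H(\underline v)-H(v_k)\big)\le\min_{\mathcal M}J_G.$$

Every limit point of $(v_k)$ therefore belongs to $\mathcal M$ and minimizes $J_G$ on $\mathcal M$. Since $J_G(\tilde u)$ equals $\delta^dJ_{F^*}(u)$ plus a constant, such a limit point is not symmetric. By Lemma 2.2, $J_{G_k}$ has no symmetric minimizer for large $k$. Lemma 2.3 then gives $\underline v\in\mathcal O$.

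To prove 2, let $(\underline u_n,F_n)\to(\underline u,F)$ uniformly, and let $u_n$ be a symmetric solution of the $n$-th problem. The $u_n$ are convex and $\underline u_n\le u_n\le0$. A subsequence thus converges uniformly to a symmetric $u\in\mathcal A(\underline u)$. For $v\in\mathcal A(\underline u)$, the functions $v_n:=\max(v,\underline u_n)\in\mathcal A(\underline u_n)$ converge to $v$. In both cases the gradients converge a.e., so by dominated convergence:

$$J_F(u)=\lim J_{F_n}(u_n)\le\lim J_{F_n}(v_n)=J_F(v).$$

The limit problem therefore has a symmetric solution.

Statement 2 shows that $\mathcal O$ is open. Any obstacle acquires a strict minimum at the origin when a small positive multiple of $|x|-1$ is added to it. The modification in statement 1 has uniform norm $O(\delta)$, so $\mathcal O$ is dense. $\square$

**Corollary 4.2.** *For every $d\ge2$ there is a problem (1) with no symmetric solution in which $p\mapsto F(|p|)$ is a polynomial and $\underline u$ is a polynomial with positive definite Hessian on $B$.*

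*Proof.* Such obstacles are dense. Indeed, given $\underline u$, extend $w$ affinely beyond $1$, mollify in $\mathbb R^d$ and add a small multiple of $|x|^2$. Then approximate by a polynomial in $C^2(B)$, average over $O(d)$ and subtract the boundary value. So one such obstacle lies in $\mathcal O$. Only the values of the corresponding $F$ on $[0,L]$ matter, and by statement 2 we may replace $F$ there by a nearby polynomial in $s^2$. $\square$

**Remark.** When there is no symmetric solution, $O(d)$ acts freely on the set of solutions. In particular, no solution can be rotated onto its mirror image.

## 5. Prescribed obstacles

Theorem 4.1 does not say whether a given obstacle, such as $|x|^2-1$, belongs to $\mathcal O$. We leave this open, and prove two weaker forms of symmetry breaking that need no perturbation of the obstacle. A nonzero obstacle will be normalized by $w(0)=-1$, which amounts to rescaling $u$ and the argument of $F$.

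### 5.1. Radial solutions

**Proposition 5.1.** *Let $d\ge2$. Problem (1) has a radial solution for every continuous $F$ if and only if $\underline u(x)=M(|x|-1)$ for some $M\ge0$.*

*Proof.* For such a cone, let $s$ minimize $F$ on $[0,M]$. Then $s(|x|-1)$ is a solution.

If $\underline u$ is not a cone, there is $r\in(0,1)$ with $w'(r_+)>1$ and $w(r)+1<r$. Let $F(s):=+\infty$ for $s<1$ and $F(s):=-s$ for $s\ge1$. The only radial element of $\mathcal A$ with finite energy is $|x|-1$, and its energy is $-|B|$.

Choose finitely many unit vectors $e_i$ such that $\max_ie_i\cdot\theta>(w(r)+1)/r$ on the unit sphere. Set $u_0(x):=\max\{\underline u(x),\max_ie_i\cdot x-1\}$. By convexity of $w$, we have $u_0>\underline u$ for $0<|x|\le r$, so $|\nabla u_0|\ge1$ a.e. Near any boundary point other than the $e_i$ we have $u_0=\underline u$, and thus $|\nabla u_0|>1$. Hence $J_F(u_0)<-|B|$, and Lemma 2.3 applies. $\square$

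**Remark.** It follows that for a nonconical obstacle the compact set of distributions of $\nabla u$, $u\in\mathcal A$, is not convex, unlike the set $\mathcal B$ of [3]. Otherwise the average over $O(d)$ of an optimal distribution would come from a solution. This solution would be radial by Brenier's uniqueness theorem [1].

### 5.2. Even solutions

The literal analogue of [3, Proposition 5.2] fails for the paraboloid and for every obstacle with a flat bottom, other than $0$.

**Proposition 5.2.** *Let $d\ge2$ and let $\underline u\not\equiv0$ be an obstacle that is differentiable at the origin. There is an integrand of Newton type for which (1) has no even solution.*

*Proof.* Fix $\gamma\in(0,1)$ with $2d(1-\gamma)^d>d+3/2$. Let $\ell\ge1$ be a large constant, to be chosen in terms of $d$. For $\eta\to0$ set:

$$T:=\ell/\gamma,\qquad R_1:=1+\eta,\qquad R_2:=R_1+T\eta,\qquad W(x):=R_2(|x|-1).$$

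For a unit vector $e$, consider the ellipsoid $Q_e:=\{x:R_2|x|-R_1e\cdot x<T\eta\}\subset B$. Its radial function is $T\eta/(T\eta+R_1|\theta-e|^2/2)$. Its volume $V$ is therefore at least a constant times $\eta^{(d-1)/2}$, and its part outside a cone of fixed aperture around $e$ has volume $O(\eta^d)=o(V)$.

With $\bar e_i$ as in Lemma 3.2, let $\Delta:=\{y:\max_i\bar e_i\cdot y\le1\}$ and:

$$F:=\mathbf 1_{[0,R_2)}+\frac{V}{4|\Delta|\eta^d}\,\mathbf 1_{[0,R_1)},\qquad u_0(x):=\max\Big\{\underline u(x),\ W(x),\ R_1\max_i(\bar e_i\cdot x-1)\Big\}.$$

Since $w(r)=-1+o(r)$, we have $\underline u<W$ on the sphere $|x|=(T+2)\eta$. By convexity of $w$, the same holds for $(T+2)\eta\le|x|<1$. It follows that the interior points where $u_0=\underline u$ lie in $(1+o(1))\eta\Delta$. At almost every other point, either $|\nabla u_0|=R_2$, or $|\nabla u_0|=R_1$ and the point lies in some $Q_{\bar e_i}$. Hence:

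$$J_F(u_0)\le(d+5/4+o(1))\,V.\tag{19}$$

Let $u\in\mathcal A$ be even. Call $x$ *steep* if $|x|\le\ell\eta/2$ and $p=\nabla u(x)$ exists with $|p|\ge R_1$. Let $Z$ be the set of directions $e=p/|p|$ at steep points, so that $Z=-Z$. At a steep point, (3) and $u\ge-1$ give $|p|\le2$ and $\eta\le p\cdot x\le\ell\eta$. Consequently:

$$e\cdot x\ge\eta/2,\qquad\text{and}\qquad u(x')\ge R_1e\cdot x'-1-\ell\eta\ \text{ whenever }e\cdot x'\ge0.\tag{20}$$

Choose a maximal family $e_1,\dots,e_k\in Z$, possibly empty, such that the $2k$ vectors $\pm e_i$ are at mutual distance at least $1/(2\ell)$.

Suppose that $k\ge d$. By (20), for each $e\in Z$ we have $u>W$ on $(1-\gamma)Q_e\cap\{e\cdot x'\ge0\}$. By (3), $|\nabla u|<R_2$ a.e. on $\{u>W\}$. Restricting to disjoint cones around the vectors $\pm e_i$, $i\le d$, we get $J_F(u)\ge(2d(1-\gamma)^d-o(1))V$.

Suppose that $k<d$, and take a unit vector $n$ orthogonal to $e_1,\dots,e_k$. By maximality, $|e\cdot n|\le1/(2\ell)$ for all $e\in Z$. On the cylinder

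$$\{\eta(tn+y):\ |t|\le\ell/4,\ y\perp n,\ |y|\le1/4\}$$

we have $|x|\le\ell\eta/2$ and $e\cdot x\le3\eta/8$ for all $e\in Z$. By (20) the cylinder contains no steep point, so $|\nabla u|<R_1$ a.e. on it. Its volume is $C_d\,\ell\eta^d$ with $C_d>0$. Hence $J_F(u)\ge C_d\,\ell V/(4|\Delta|)$, and we choose $\ell$ so that this is at least $2dV$.

Both estimates are uniform in $u$. Comparing them with (19), we see that for small $\eta$ every even $u\in\mathcal A$ satisfies $J_F(u)>J_F(u_0)$. Lemma 2.3 concludes the proof. $\square$

## References

[1] Y. Brenier: Polar factorization and monotone rearrangement of vector-valued functions, *Commun. Pure Appl. Math.* 44 (1991) 375–417.

[2] F. Brock, V. Ferone, B. Kawohl: A symmetry problem in the calculus of variations, *Calc. Var. Partial Differ. Equ.* 4 (1996) 593–599.

[3] G. Carlier: A necessary and sufficient optimality condition for a class of nonconvex scalar variational problems, *J. Convex Anal.* 11 (2004) 401–411.

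[4] S. Krömer: Existence and symmetry of minimizers for nonconvex radially symmetric variational problems, arXiv:0704.3901.

[5] T. Lachand-Robert, É. Oudet: Minimizing within convex bodies using a convex hull method, *SIAM J. Optim.* 16 (2005) 368–379.

[6] T. Lachand-Robert, M. A. Peletier: Extremal points of a functional on the set of convex functions, *Proc. Amer. Math. Soc.* 127 (1999) 1723–1727.

[7] T. Lachand-Robert, M. A. Peletier: An example of non-convex minimization and an application to Newton's problem of the body of least resistance, *Ann. Inst. H. Poincaré, Anal. Non Linéaire* 18 (2001) 179–198.

[8] T. Lachand-Robert, M. A. Peletier: Newton's problem of the body of minimal resistance in the class of convex developable functions, *Math. Nachr.* 226 (2001) 153–176.

[9] J. Lamboley, A. Novruzi: Polygons as optimal shapes with convexity constraint, arXiv:0902.3062.

[10] L. Lokutsievskiy, G. Wachsmuth, M. Zelikin: Non-optimality of conical parts for Newton's problem of minimal resistance in the class of convex bodies and the limiting case of infinite height, arXiv:2009.12128.

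[11] L. Lokutsievskiy, M. Zelikin: The analytical solution of Newton's aerodynamic problem in the class of bodies with vertical plane of symmetry and developable side boundary, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 15.

[12] M. Mariş: On the symmetry of minimizers, arXiv:0712.3386.

[13] A. Plakhov: Method of nose stretching in Newton's problem of minimal resistance, arXiv:2003.06682.

[14] R. T. Rockafellar: *Convex Analysis*, Princeton University Press (1970).

[15] G. Wachsmuth: The numerical solution of Newton's problem of least resistance, *Math. Program.* 147 (2014) 331–350.
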